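# The Round Complexity of Finding Large-Margin Separators and Minimizing Convex Losses by Averaging

Claude

*Autonomous unpublished manuscript*

## Abstract

We study algorithms that process each example independently and see only approximate averages of the results. These include simultaneous projection schemes and all statistical query algorithms, and our bounds also hold for locally private protocols. An example is a block of at most $k$ linear constraints. The algorithm must output a weight vector that satisfies most blocks entirely, given that some vector satisfies all of them with margin $\gamma$.

For constant error, $O(\min\{1/\gamma,\ (\ln (k+1))^{1/3}\gamma^{-2/3}\})$ rounds of averaging suffice with a polynomial budget. We prove a lower bound that matches this up to a factor $O((\ln B)^{1/3})$ for every algorithm of budget $B\ge1/\gamma$, provided that $k\ge B^6$ and the dimension is at least $\gamma^{-3}\ln B$. When $k\ge B^{1/\gamma}$, simultaneous projections with momentum are optimal up to a constant. It follows that, in sufficiently high dimension, minimizing Lipschitz convex losses to accuracy $\alpha$ takes $\Theta(1/\alpha)$ rounds, and smooth convex losses take $\Theta(1/\sqrt\alpha)$. For ordinary binary examples, we show that finding a weight vector of error $\gamma$ takes polynomially many rounds under every polynomial budget, with an exponent that depends on the budget.

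## 1. Introduction

Amit, Shalev-Shwartz and Singer (2008) represent a complex prediction task as a block of linear constraints on a weight vector. They contrast three updates. The max update uses only the worst constraint, and the optimal update solves the entire block. Their simultaneous update treats each constraint separately and averages the results. Averaging is cheap and parallel, and in their experiments it is about as good as the optimal update. They close by asking what governs its progress, and what can be done when a block has exponentially many constraints.

We ask how much *any* method of this form can achieve in a given number of rounds. The algorithm may apply an arbitrary function to each example, such as an exact projection onto the example's feasible set. It may request many averages at once and perform unlimited computation between rounds. The only restriction is that it sees the data through averages of finite accuracy. Its *budget* is the number of averages divided by their tolerance.

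Our first result nearly determines the number of rounds for large blocks in high dimension. For margin $\gamma\le1/60$, budget $B\ge1/\gamma$, block size $k\ge B^6$ and dimension $n\ge\gamma^{-3}\ln B$, finding a weight vector that satisfies more than half of the blocks takes at least
$$\frac1{75}\min\left\{\frac1\gamma,\ \Big(\frac{\ln k}{\ln B}\Big)^{1/3}\gamma^{-2/3}\right\}$$
rounds (Theorem 7). Two algorithms with polynomial budgets attain this order, apart from the factor involving $\ln B$. The first averages projections and adds momentum. The second averages losses and max updates at randomly perturbed points.

Our second result concerns general convex losses. Smith, Thakurta and Upadhyay (2017) asked how much interaction is needed to minimize them under local differential privacy. In high dimension the answer is $\Theta(1/\alpha)$ rounds for Lipschitz losses and $\Theta(1/\sqrt\alpha)$ for smooth losses (Theorem 8). For fixed $\alpha$, the lower bounds hold even when the number of users is exponential in the dimension.

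Our third result concerns ordinary binary examples. With budget $\gamma^{-a}$ and dimension at least $\gamma^{-2}$, finding a weight vector of error $\gamma$ takes at least $\lfloor\gamma^{-1/(16a)}\rfloor$ rounds once $\gamma$ is small enough (Theorem 9).

All of our lower bounds concern algorithms that output a weight vector, as optimization algorithms do. They do not apply to learners that may output an arbitrary predictor.

**Related Work** Averaging algorithms are the statistical query algorithms of Kearns (1998). Kasiviswanathan et al. (2011) related them to local privacy, and Feldman, Guzmán and Vempala (2017) implemented first-order methods with them. The closest work is that of Dagan and Feldman (2020), which follows Daniely and Feldman (2019). It shows that a *single* round does not suffice for efficient learning of large-margin halfspaces or convex linear models. Their halfspace bound allows arbitrary predictors and constant error, so ours does not subsume it. We know of no published lower bound for these problems that exceeds two rounds and allows unrestricted queries. Joseph, Mao and Roth (2020) obtained round hierarchies under local privacy for pointer chasing, which is not a convex problem.

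Polynomial lower bounds are known when the queries are restricted. Nemirovski (1994) and Diakonikolas and Guzmán (2019) treat parallel queries to a local oracle. Their bounds do not transfer to our model, where $1/\alpha^2$ rounds are not needed. Kornowski and Shamir (2024) and Karmarkar, O'Carroll and Sidford (2026) show that a deterministic algorithm needs, and can make do with, about $\gamma^{-2/3}$ matrix-vector products to find a separator. They count individual products, whereas one of our rounds may contain exponentially many averages.

Our main construction combines three earlier ideas:

- a chain whose odd and even links are held apart (Arjevani and Shamir, 2015; Woodworth and Srebro, 2016);
- pointer chasing (Nisan and Wigderson, 1993);
- a maximum over many nearly orthogonal vectors (Feldman, 2016).

The construction for binary examples uses moment matching, as in Feldman, Perkins and Vempala (2015), Diakonikolas, Kane and Stewart (2017), and Dagan and Feldman (2020). The upper bounds adapt known methods, which we credit where they are used. The lower bounds are our contribution.

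Sec. 2 defines the model and Sec. 3 gives examples of it. Sec. 4 presents the algorithms. Sec. 5 develops a general tool for lower bounds, and Sec. 6 applies it to blocks. Convex losses are treated in Sec. 7 and binary examples in Sec. 8. Sec. 9 discusses what remains open.

## 2. Problem Setting

Norms are Euclidean. We write $[N]=\{1,\dots,N\}$ and $[a]_+=\max\{a,0\}$. Each instance is multiplied by its label, so a *block* $X$ is a nonempty list of at most $k$ vectors in the unit ball of $\mathbb R^n$. A weight vector $\omega$ is *perfect* on $X$ if $\omega\cdot x>0$ for all $x\in X$.

For a distribution $D$ over blocks, $\mathrm{err}_D(\omega)$ is the probability that $\omega$ is not perfect, and $D[\phi]$ is the expectation of a function $\phi$. We say that $D$ has *margin* $\gamma$ if some $\omega^\star$ with $\|\omega^\star\|\le1$ satisfies $\omega^\star\cdot x\ge\gamma$ for every vector of every block in the support. The hinge loss is
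$$\ell_\gamma(\omega;X)=\max_{x\in X}\,[\gamma-\omega\cdot x]_+ .$$

An *averaging algorithm* works in rounds. In each round it submits a list of functions $\phi$ from blocks to $[-1,1]$, called queries. For each query it receives a number within $\tau$ of $D[\phi]$. The list may depend on earlier rounds and on the algorithm's random bits. If every run makes at most $Q$ queries in total, the *budget* is $B=Q/\tau$.

The algorithm *achieves error $\varepsilon$* if it outputs $\omega$ with $\mathrm{err}_D(\omega)\le\varepsilon$ with probability at least $2/3$. This must hold for every $D$ of margin $\gamma$ and every admissible way of answering. We require neither a norm bound nor a margin of the output.

## 3. Derived Problems

We describe three settings that the model covers.

**Simultaneous Updates** Let $k=1$ and let $D$ be uniform over the constraints of one large trial. The SimPerc, ConProj and SimProj schemes of Amit et al. (2008) compute a step from each violated constraint and take the mean of these steps. This mean is a quotient of averages. Up to the tolerance, one such update is one round.

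**Structured Prediction** An example with correct output $y$ and feature map $\Phi$ gives the block of vectors $\Phi(y)-\Phi(y')$, $y'\ne y$. Here $\ln k$ is typically proportional to the size of the output. A query may run inference on the example or compute its optimal update.

**Locally Private Learning** Each user holds an independent block drawn from $D$. In each round a server selects some users, based on the transcript and on public randomness. Each selected user publishes a message from a countable set, drawn from a law that depends on the user's block and on the earlier rounds. A user may be selected repeatedly.

The protocol is *$\lambda$-locally private* if changing one user's block changes the probability of every transcript, given the public randomness, by a factor of at most $e^\lambda$. If at most $M$ messages are sent, we define its budget as $B=Me^{2\lambda}$. A *procedure* is either an averaging algorithm or a locally private protocol.

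For fixed $\lambda$, an averaging algorithm yields a private protocol with the same number of rounds. To answer a query $\phi$, ask each of $O(\tau^{-2}\ln(2Q))$ fresh users for a random sign of mean $\tanh(\lambda/2)\,\phi(X)$. By Hoeffding's inequality, all rescaled sample means are admissible answers with probability at least $5/6$. Our algorithms succeed with probability at least $5/6$, so our upper bounds apply to both kinds of procedure.

## 4. Simultaneous Projection Algorithms

Let $C_X=\{\omega:\ \omega\cdot x\ge\gamma\ \text{ for all }x\in X\}$, and let $\Pi_X$ be the projection onto $C_X$. The function
$$F(\omega)=\tfrac12\,\mathbb E\,\mathrm{dist}(\omega,C_X)^2 \tag{1}$$
is convex. Its gradient is $\omega-\mathbb E\,\Pi_X(\omega)$, which is $1$-Lipschitz. Thus an average of projections is a gradient step, a classical observation (see Censor and Zenios, 1997). Figure 1 adds the momentum of Nesterov (1983).

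> **Input:** smoothness $H$, accuracy $\zeta$, number of rounds $R$
>
> **Initialize:** $\omega^0=z^0=0$
>
> **For** $t=1,\dots,R$:
>
> 1. Set $\beta=2/(t+1)$ and $v=(1-\beta)\omega^{t-1}+\beta z^{t-1}$.
> 2. In one round of averaging, obtain $g$ with $\|g-\nabla F(v)\|\le\zeta$.
> 3. Let $z^t$ be the projection of $z^{t-1}-g/(\beta H)$ onto the unit ball.
> 4. Set $\omega^t=(1-\beta)\omega^{t-1}+\beta z^t$.

*Figure 1: Averaging with momentum. For the function in Eq. (1), step 2 is a simultaneous projection.*

The stability of such methods under gradient errors is known (d'Aspremont, 2008). We include the short argument.

**Lemma 1** *If $F$ is convex with an $H$-Lipschitz gradient, then $F(\omega^R)\le F(u)+8H/R^2+2\zeta$ for every $u$ in the unit ball.*

**Proof** Let $d_t=\|u-z^t\|^2\le4$. Smoothness and convexity give
$$F(\omega^t)\le(1-\beta)F(\omega^{t-1})+\beta\Big(F(u)+\nabla F(v)\cdot(z^t-u)+\tfrac{\beta H}2\|z^t-z^{t-1}\|^2\Big).$$
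The optimality condition of the projection gives
$$g\cdot(z^t-u)+\tfrac{\beta H}2\|z^t-z^{t-1}\|^2\le\tfrac{\beta H}2(d_{t-1}-d_t).$$
Replacing $g$ by $\nabla F(v)$ costs at most $2\zeta$. Hence $e_t=F(\omega^t)-F(u)-2\zeta$ satisfies
$$t(t+1)e_t\le(t-1)t\,e_{t-1}+\tfrac{2Ht}{t+1}(d_{t-1}-d_t).$$
The coefficients $2Ht/(t+1)$ increase and are at most $2H$. Summation by parts gives $R(R+1)e_R\le8H$. ■

**Theorem 2** *For every block size, simultaneous projections with momentum achieve error $\varepsilon$ in $\lceil6/(\gamma\sqrt\varepsilon)\rceil$ rounds. They use $n$ queries per round, with tolerance $\varepsilon\gamma^2/(16\sqrt n)$.*

**Proof** For $v$ in the unit ball and $X$ in the support, $\|v-\Pi_X(v)\|\le\|v-\omega^\star\|\le2$. Query the coordinates of $(v-\Pi_X(v))/2$, setting them to zero on blocks for which $C_X$ misses the unit ball. This gives $\zeta=\varepsilon\gamma^2/8$. Since $F(\omega^\star)=0$, Lemma 1 yields $F(\omega^R)\le\varepsilon\gamma^2/2$. If $\omega$ is not perfect on $X$ then $\mathrm{dist}(\omega,C_X)\ge\gamma$. Therefore $\mathrm{err}_D(\omega^R)\le2F(\omega^R)/\gamma^2\le\varepsilon$. ■

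### 4.1 Smaller Blocks

When $\ln k$ is much smaller than $1/\gamma$, fewer rounds suffice. We follow Bubeck et al. (2019), who smooth the objective with Gaussian noise and learn it on a whole ball in one round. We use the fact that, for a maximum of $k$ linear functions, the cost of smoothing scales with $\sqrt{\ln k}$ rather than $\sqrt n$. The outer iteration is a form of the ball acceleration of Carmon et al. (2020).

Fix $\varepsilon\in(0,1)$, and let $\xi$ be a standard Gaussian vector. Define
$$\alpha=\varepsilon\gamma,\qquad \sigma=\frac{\alpha}{4\sqrt{2\ln(k+1)}},\qquad f(\omega)=\mathbb E\,\ell_\gamma(\omega;X),\qquad G(\omega)=\mathbb E f(\omega+\sigma\xi)-\frac\alpha4 .$$
Jensen's inequality and the bound $\mathbb E\max_{x\in X}[-\xi\cdot x]_+\le\sqrt{2\ln(k+1)}$ give
$$G\le f\le G+\alpha/4. \tag{2}$$
The following estimation lemma is proved in Appendix A.

**Lemma 3** *Let $U$ be the set of points within distance $\sigma$ of a given segment, and suppose that $U$ lies in the ball of radius $W\ge1$ about the origin. Two rounds, with budget polynomial in $n,W,1/\sigma,1/\zeta,1/\delta$, produce with probability at least $1-\delta$ a point $\omega\in U$ and an affine function $h$ such that $h\le G$ on that ball and $h\ge G(\omega)-\zeta$ on $U$.*

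**Theorem 4** *For each fixed $\varepsilon\in(0,1)$, error $\varepsilon$ is achievable in $O((\ln(k+1))^{1/3}\gamma^{-2/3})$ rounds, with budget polynomial in $n$, $1/\gamma$ and $\ln(k+1)$.*

**Proof** Set
$$\Lambda=1+\ln(2/\varepsilon),\quad S=\lceil2\Lambda+6(\Lambda/\sigma)^{2/3}\rceil,\quad \zeta=\frac{\alpha}{4S},\quad\delta=\frac1{6S},\quad W=2+S\sigma .$$
Start from $\omega^0=z^0=0$. At step $t\le S$, apply Lemma 3 to the segment $[\omega^{t-1},z^{t-1}]$ to obtain $\omega^t$ and $h_t$. Let $z^t$ be the projection of $z^{t-1}$ onto $\{h_t\le0\}$. Output the $\omega^t$ with the smallest value of $h_t(\omega^t)$.

With probability at least $5/6$ all calls succeed, and we assume that they do. By Eq. (2), $h_t(\omega^\star)\le G(\omega^\star)\le0$. Every projection is therefore onto a set containing $\omega^\star$, so
$$\sum_t\|z^t-z^{t-1}\|^2\le1\qquad\text{and}\qquad\|z^t\|\le2. \tag{3}$$
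It follows that $\|\omega^t\|\le2+t\sigma$, which justifies the choice of $W$.

Write $G_t=G(\omega^t)$, and note that $\alpha/2<G_0\le\gamma$. Suppose that $G_t>\alpha/2$ for all $t\le S$. Let $g_t$ be the slope of $h_t$, and let $q_t=(G_{t-1}-G_t+\zeta)/G_t$. The set $U$ of step $t$ contains the ball of radius $\sigma$ about $\omega^{t-1}$. Hence
$$G_t-\zeta\le h_t(\omega^{t-1})-\sigma\|g_t\|\le G_{t-1}-\sigma\|g_t\|,$$
that is, $\sigma\|g_t\|\le q_tG_t$. Also $h_t(z^{t-1})\ge G_t-\zeta\ge G_t/2$. Thus $g_t\neq0$, $q_t>0$, and
$$\|z^t-z^{t-1}\|\ge\frac{\sigma}{2q_t}.$$

On the other hand, $\sum_t\ln(1+q_t)\le\ln(G_0/G_S)+2S\zeta/\alpha\le\Lambda$. At least half of the steps therefore have $\ln(1+q_t)\le2\Lambda/S\le1$, and hence $q_t\le4\Lambda/S$. These steps contribute at least $\sigma^2S^3/(128\Lambda^2)>1$ to the sum in Eq. (3), a contradiction.

So some $G_t$ is at most $\alpha/2$. Since $G_t-\zeta\le h_t(\omega^t)\le G_t$, the output has $G\le3\alpha/4$ and thus $f\le\alpha$. Finally, $\mathrm{err}_D\le f/\gamma\le\varepsilon$. ■

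## 5. Hidden Chains

Our hard distributions depend on a sequence of secret keys, and each round exposes at most one more key.

A *$\rho$-hidden chain of length $T$* consists of independent random keys $s_0,\dots,s_T$, a distribution $D$ determined by the keys, and reference distributions $D_1,\dots,D_T$. Each $D_r$ must be determined by $s_0,\dots,s_r$. For every $r$, every value of $s_0,\dots,s_{r-1}$ and every query $\phi$, we require
$$\mathbb E\Big[\,\big|D[\phi]-D_r[\phi]\big|\ \Big|\ s_0,\dots,s_{r-1}\Big]\le\rho. \tag{4}$$
The reference distributions need not have any margin.

**Lemma 5** *Run a procedure with budget $B$ and fewer than $T$ rounds on the distribution $D$ of a $\rho$-hidden chain. For a suitable choice of admissible answers, its output can be coupled with a vector $\tilde\omega$ so that the two agree with probability at least $1-B\rho$, and $(\tilde\omega,s_0,\dots,s_{T-1})$ is independent of $s_T$.*

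**Proof** We define an *ideal run* that uses $D_r$ in place of $D$ in round $r$, and let $\tilde\omega$ be its output. In this run, the history before round $r$ is a function of $s_0,\dots,s_{r-1}$ and of randomness independent of the keys. So Eq. (4) remains valid when we also condition on that history. The run has at most $T-1$ rounds and never uses $s_T$. It remains to define the run precisely and to bound the probability that the real run departs from it.

*Averaging algorithms.* The ideal answer to $\phi$ in round $r$ is $D_r[\phi]$. In the real run, give this answer when it is admissible, and give $D[\phi]$ otherwise. The two runs agree unless some ideal answer is inadmissible. By Eq. (4) and Markov's inequality, the expected number of such answers is at most $Q\rho/\tau=B\rho$.

*Private protocols.* Fix a history. For a selected user, let $p(X)$ be the product of the probabilities of that user's past messages when the user holds $X$. Let $p_o(X)$ be the same product extended by a next message $o$, so that $\sum_op_o=p$.

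The probability of a history factors over the users. Hence their blocks are independent given the history and the keys, and this user sends $o$ with probability $D[p_o]/D[p]$. In the ideal run, the selected users instead send independent messages with probabilities $D_r[p_o]/D_r[p]$. The total variation distance between the two laws for this user is at most
$$\frac{1}{D[p]}\sum_o\big|D[p_o]-D_r[p_o]\big| .$$

Fix any block $X_0$. Privacy gives $p_o\le e^\lambda p_o(X_0)$ and $p\ge e^{-\lambda}p(X_0)>0$ everywhere. By Eq. (4), the expected distance is at most $e^{2\lambda}\rho$. Now couple each message optimally for as long as the histories agree. The runs separate with probability at most $Me^{2\lambda}\rho=B\rho$. ■

We will hide a pair of consecutive keys as one entry of a random permutation. If the first key is known, queries can read off the second. The next lemma shows that, if neither is known, a query barely notices the planted entry. The variance computation goes back to Hoeffding (1951).

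**Lemma 6** *Let $\pi$ be a uniform permutation of $[N]$, where $N\ge2$, and let $|\psi|\le1$. Put $\delta_{ij}=\mathbb E[\psi(\pi)\mid\pi(i)=j]-\mathbb E\,\psi(\pi)$. Then $N^{-2}\sum_{i,j}\delta_{ij}^2\le1/(N-1)$.*

**Proof** All rows and columns of $(\delta_{ij})$ sum to zero. Consequently $\sum_{i'\ne i,\,j'\ne j}\delta_{i'j'}=\delta_{ij}$. Let $V=\sum_{i,j}\delta_{ij}^2$ and $h(\pi)=\sum_i\delta_{i\pi(i)}$. Then
$$\mathbb E[\psi h]=\frac VN,\qquad \mathbb E[h^2]=\frac VN+\frac V{N(N-1)}=\frac V{N-1}.$$
By Cauchy–Schwarz, $V^2/N^2\le V/(N-1)$. ■

## 6. Analysis

We now show that the algorithms of Sec. 4 cannot be substantially improved.

**Theorem 7** *Let $\gamma\le1/60$, $B\ge1/\gamma$, $k\ge B^6$ and $n\ge\gamma^{-3}\ln B$. Every procedure with budget at most $B$ that achieves an error $\varepsilon<1/2$ uses at least*
$$\frac1{75}\min\left\{\frac1\gamma,\ \Big(\frac{\ln k}{\ln B}\Big)^{1/3}\gamma^{-2/3}\right\}$$
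*rounds.*

**Proof** We first build a chain from integers $L\ge1$, $N\ge2$ and a positive multiple $T$ of $2L$. Their values are chosen at the end.

*Coordinates.* Fix unit vectors $c_1,\dots,c_N\in\mathbb R^{n_0}$ with $|c_i\cdot c_j|\le1/(8T)$ for $i\ne j$. By Hoeffding's inequality and a union bound, normalized random sign vectors have this property with positive probability when $n_0=\lceil256T^2\ln N\rceil$.

Write a weight vector as $\omega=(b,\omega_0,\dots,\omega_T)$, with $b\in\mathbb R$ and $\omega_t\in\mathbb R^{n_0}$. Define the linear forms
$$\theta=b/\sqrt T,\qquad a_t(j)=c_j\cdot\omega_t .$$
We specify each constraint by a linear form in $\omega$. The corresponding instance is its coefficient vector, scaled to unit length.

*The distribution.* The keys $s_0,\dots,s_T$ are uniform in $[N]$. Split the odd elements of $[T]$ into groups of size $L$, and do the same with the even elements.

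To draw a block, first choose a parity uniformly. For each $t\in[T]$ of that parity, draw an independent uniform permutation $\pi_t$ conditioned on $\pi_t(s_{t-1})=s_t$. Draw $j$ uniformly from $[N]\setminus\{s_T\}$. The block contains the two forms
$$a_0(s_0)-\tfrac34\theta,\qquad\qquad\tfrac14\theta-a_T(j). \tag{5}$$
For every group $\Gamma$ of the chosen parity and every choice of $(j_t)_{t\in\Gamma}\in[N]^\Gamma$, it also contains the form
$$\sum_{t\in\Gamma}\Big(a_t(\pi_t(j_t))-a_{t-1}(j_t)+\frac\theta{2T}\Big). \tag{6}$$
The block has at most $TN^L$ constraints.

*The margin.* Take $\omega_t=c_{s_t}$ and $b=\sqrt T$. Then $\theta=1$ and $\|\omega\|^2\le3T$.

If $j_t=s_{t-1}$, the first two terms of a summand in Eq. (6) cancel. Otherwise $\pi_t(j_t)\ne s_t$, and each of them has absolute value at most $1/(8T)$. So the form has value at least $L/(4T)$. Indices of equal parity involve disjoint pairs $\omega_{t-1},\omega_t$. Hence the squared norm of the form is $2L+L^2/(4T^3)\le3L$.

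The forms in Eq. (5) have value at least $1/8$ and squared norm at most $2$. After normalizing the forms and $\omega$, we find that $D$ has margin at least
$$\frac{\sqrt L}{20\,T^{3/2}}. \tag{7}$$

*A good vector depends on the last key.* Fix any $\omega$ and any $s_0,\dots,s_{T-1}$. Let $A=\{j:\ a_T(j)\ge\theta/4\}$, a set that depends only on $\omega$.

Suppose that $\mathrm{err}_D(\omega)<1/2$. Then $\omega$ is perfect on some block of each parity. In each group take the form (6) with $j_t=s_{t-1}$, and add these forms over all groups of both parities. The sum telescopes to
$$a_T(s_T)-a_0(s_0)+\theta/2>0 .$$
Adding the first form of Eq. (5) gives $a_T(s_T)>\theta/4$, so $s_T\in A$. The second form of Eq. (5) is violated with probability $(|A|-1)/(N-1)$. This probability is below $1/2$, so $|A|\le N/2$. We conclude that
$$\Pr_{s_T}\big[\mathrm{err}_D(\omega)<1/2\big]\le1/2. \tag{8}$$

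*The chain is hidden.* Define $D_r$ like $D$, except that $j$ is uniform on all of $[N]$ and the permutations $\pi_t$ with $t>r$ are not conditioned. Then $D_r$ is determined by $s_0,\dots,s_r$.

Fix $s_0,\dots,s_{r-1}$ and a query $\phi$. Only the law of $j$ distinguishes $D$ from $D_T$, so $|D[\phi]-D_T[\phi]|\le2/N$.

For $r<t\le T$, the distributions $D_t$ and $D_{t-1}$ differ only in the law of $\pi_t$, on blocks with the parity of $t$. Let $\psi(\pi)$ be the expectation of $\phi$ under either distribution, given that parity and given $\pi_t=\pi$. The other conditioned permutations in such a block are $\pi_{t-2},\pi_{t-4},\dots$. Thus $\psi$ is determined by $s_0,\dots,s_{t-2}$, and the pair $(s_{t-1},s_t)$ is uniform and independent of it. In the notation of Lemma 6,
$$\big|D_t[\phi]-D_{t-1}[\phi]\big|=\tfrac12|\delta_{s_{t-1}s_t}|,$$
whose expectation is at most $1/(2\sqrt{N-1})$. Summing over $t$ proves Eq. (4) with
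$$\rho=\frac2N+\frac T{2\sqrt{N-1}}\le\frac{2T}{\sqrt N}.$$

*The parameters.* Set
$$N=\lceil B^4\rceil,\qquad L=\min\Big\{\Big\lfloor\frac{\ln k}{6\ln B}\Big\rfloor,\Big\lfloor\frac1{60\gamma}\Big\rfloor\Big\},\qquad T_*=\Big(\frac{\sqrt L}{20\gamma}\Big)^{2/3}.$$
Then $N\le B^5$, $L\ge1$ and $2L\le T_*\le1/(20\gamma)$. Let $T$ be the largest multiple of $2L$ not exceeding $T_*$.

By Eq. (7), the margin is at least $\gamma$. The block size is at most $TN^L\le B^{6L}\le k$. The dimension is
$$1+(T+1)n_0\le2000\,T^3\ln B\le n,$$
and we pad with zero coordinates. Since $T\le B/20$, we also have $B\rho\le1/10$.

By Lemma 5 and Eq. (8), a procedure with fewer than $T$ rounds succeeds with probability at most $1/2+1/10<2/3$, on average over the keys. It therefore fails for some fixed keys. Finally, $T\ge T_*/2$ and $L\ge\frac1{120}\min\{\ln k/\ln B,\ 1/\gamma\}$, which gives the stated bound. ■

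Suppose that the conditions of Theorem 7 hold and that $B$ is large enough to run the algorithms of Sec. 4. Then Theorems 2, 4 and 7 determine the number of rounds for constant error up to a factor $O((\ln B)^{1/3})$. If $k\ge B^{1/\gamma}$, they determine it up to a constant.

The hard blocks have a simple structure. Eq. (6) is a sum of separate terms in the variables $j_t$, as in a Markov network without edges. When $B$ is polynomial, a block has a polynomial-size description and its worst constraint can be found in polynomial time.

## 7. General Convex Losses

The definitions of Sec. 2 and Sec. 3 apply to any data domain. Let $\ell(\omega;X)$ be a known loss that is convex in $\omega\in\mathbb R^n$. A procedure has *accuracy $\alpha$* if, for every data distribution and with probability at least $2/3$, it outputs $\omega$ with
$$\mathbb E\,\ell(\omega;X)\le\min_{\|u\|\le1}\mathbb E\,\ell(u;X)+\alpha .$$
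We call the loss *Lipschitz* if it is $1$-Lipschitz in $\omega$. We call it *smooth* if its gradient is $1$-Lipschitz and has norm at most $2$ on the unit ball.

**Theorem 8** *Let $\alpha\le180^{-2}$ and $B\ge1/\alpha$.*

*(a) For every Lipschitz loss, accuracy $\alpha$ is attainable in $\lceil6/\alpha\rceil$ rounds with budget polynomial in $n$ and $1/\alpha$. If $n\ge\alpha^{-3}\ln B$, there is a Lipschitz loss for which every procedure of budget $B$ and accuracy $\alpha$ needs at least $1/(225\alpha)$ rounds.*

*(b) For every smooth loss, $\lceil4/\sqrt\alpha\rceil$ rounds suffice with such a polynomial budget. If $n\ge\alpha^{-3/2}\ln B$, there is a smooth loss for which every procedure of budget $B$ and accuracy $\alpha$ needs at least $1/(225\sqrt\alpha)$ rounds.*

**Proof** For the upper bound in (b), apply Lemma 1 to the expected loss with $H=1$ and $\zeta=\alpha/4$.

For the upper bound in (a), smooth each loss separately, in the manner of Nesterov (2005). The Moreau envelope
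$$\min_u\big\{\ell(u;X)+\|u-\omega\|^2/(2\alpha)\big\}$$
is convex and lies between $\ell-\alpha/2$ and $\ell$. Its gradient is $(1/\alpha)$-Lipschitz, has norm at most $1$, and is computed from $X$ alone. Lemma 1 with $H=1/\alpha$ and $\zeta=\alpha/8$ bounds the excess loss by $\alpha/2+2\alpha/9+\alpha/4<\alpha$.

For the lower bounds, apply Theorem 7 with $k\ge B^{1/\gamma}$, so that it requires $1/(75\gamma)$ rounds. In (a), take $\gamma=3\alpha$ and the loss $\ell_\gamma$. For a distribution of margin $\gamma$ the minimum expected loss is zero, so accuracy $\alpha$ implies error at most $1/3$.

In (b), take $\gamma=3\sqrt\alpha$ and the loss $\frac12\mathrm{dist}(\omega,C_X)^2$, replaced by zero when $C_X$ misses the unit ball. This loss is smooth, and accuracy $\alpha$ implies error at most $2\alpha/\gamma^2=2/9$. ■

## 8. Binary Examples

Theorem 7 hides each useful constraint among more alternatives than the budget can examine. When $k=1$ there is no room for such alternatives. We instead make the useful constraints rare and cancel their effect on all low-order moments.

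**Theorem 9** *For every integer $a\ge1$ there is $\gamma_a>0$ such that the following holds for $\gamma\le\gamma_a$, $k=1$ and $n\ge\gamma^{-2}$. Every procedure with budget at most $\gamma^{-a}$ that achieves error $\gamma$ uses at least $\lfloor\gamma^{-1/(16a)}\rfloor$ rounds.*

**Proof** Throughout, $\gamma$ is sufficiently small as a function of $a$. Set
$$p=4a,\quad T=\lfloor\gamma^{-1/(4p)}\rfloor,\quad K=T^3,\quad N=\lceil1/\gamma\rceil,\quad\eta=(2K+1)^{-p}.$$

*A law with a hidden atom.* For $v\in\{\pm1\}^{2K}$ and $S\subseteq[2K]$, let $\chi_S(v)=\prod_{i\in S}v_i$. Write $\mathbf 1$ for the all-ones vector, and define
$$\nu(v)=1+\eta\sum_{|S|>p}\chi_S(v)=1+\eta\,2^{2K}\,\mathbb I[v=\mathbf 1]-\eta\sum_{|S|\le p}\chi_S(v). \tag{9}$$
The last sum has at most $1/\eta$ terms. Thus $\nu$ is a probability density with respect to the uniform law. It gives mass at least $\eta$ to $\mathbf 1$, and it is at most $2$ elsewhere.

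Let $E$ be the event that the sum of the last $K$ bits, minus the sum of the first $K$ bits, is at least $-K/(4T)$. This event contains $\mathbf 1$. By Hoeffding's inequality, its complement has $\nu$-probability at most $2e^{-T/64}$.

*The distribution.* The keys $s_0,\dots,s_T$ are uniform in $[N]^K$. A key selects one entry in each row of a $K\times N$ matrix. Write $\omega=(b,\omega_0,\dots,\omega_T)$ with $\omega_t\in\mathbb R^{K\times N}$, and put
$$\theta=\frac b{\sqrt{TK}},\qquad a_t(j)=\frac1K\sum_{i\le K}\omega_t(i,j_i)\quad\text{for }j\in[N]^K .$$
An example has one of $T+2$ equally likely types. As before, its instance is a normalized coefficient vector.

- The *initial* type is the form $a_0(s_0)-\frac34\theta$.
- The *final* type is the form $\frac14\theta-a_T(j)$. Here $j$ is uniform in $[N]^K$, conditioned on agreeing with $s_T$ in at most $K/8$ places. The excluded set has uniform probability at most $2^KN^{-K/8}$.
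- Type $t\in[T]$ is the form
$$\frac{\omega_t\cdot\xi'-\omega_{t-1}\cdot\xi}K+\frac\theta{2T},\qquad\xi,\xi'\in\{\pm1\}^{K\times N}. \tag{10}$$
The $K$ entries of $\xi$ selected by $s_{t-1}$, followed by the $K$ entries of $\xi'$ selected by $s_t$, have law $\nu$ conditioned on $E$. All other entries are independent uniform signs.

*The margin.* Let $\omega_t$ be the zero-one matrix of the entries selected by $s_t$, and let $\theta=1$. Then $\|\omega\|^2\le3TK$. Every form has value at least $1/(4T)$ and squared norm at most $3N/K$. The margin is therefore at least $1/(12T^{3/2}\sqrt N)\ge\gamma$. The dimension is $1+(T+1)KN\le\gamma^{-2}$.

*A good vector depends on the last key.* Suppose that $\mathrm{err}_D(\omega)\le\gamma$. When all selected entries equal one, the form (10) equals
$$a_t(s_t)-a_{t-1}(s_{t-1})+\frac\theta{2T} \tag{11}$$
plus a symmetric random variable. If (11) were nonpositive, the error would be at least
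$$\frac\eta{2(T+2)}\ge\frac{3^{-p}}4\,T^{-3p-1}>T^{-4p}\ge\gamma .$$
So (11) is positive for every $t$. The initial form is also positive, since its type has probability greater than $\gamma$.

Adding these inequalities shows that $s_T$ belongs to $A=\{j:\ a_T(j)\ge\theta/4\}$. If $A$ contained more than half of $[N]^K$, the final type would contribute error at least $1/(4(T+2))>\gamma$. Hence, for fixed $\omega$ and $s_0,\dots,s_{T-1}$, at most half of the values of $s_T$ give $\mathrm{err}_D(\omega)\le\gamma$.

*The chain is hidden.* Define $D_r$ like $D$, except that $j$ is uniform and, for types $t>r$, all entries of $\xi$ and $\xi'$ are independent uniform signs. Fix $s_0,\dots,s_{r-1}$ and a query $\phi$.

First remove from $D$ the conditioning on $j$, and the conditioning on $E$ for types $t>r$. This changes the expectation of $\phi$ by at most $4e^{-T/64}+2^{K+1}N^{-K/8}$.

Next fix a type $t>r$ and regard $\phi$ as a function of $(\xi,\xi')\in\{\pm1\}^{2K\times N}$. For $S\subseteq[2K]$ and $u\in[N]^S$, let $\hat\phi(S,u)$ be its Fourier coefficient on the product of the entries $(i,u_i)$, $i\in S$. The concatenated key $s=(s_{t-1},s_t)$ is uniform in $[N]^{2K}$ and independent of the fixed keys. By Eq. (9), passing from $\nu$ to the uniform law changes the expectation by $\eta\sum_{|S|>p}\hat\phi(S,s_S)$.

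Distinct pairs $(S,u)$ give distinct characters. By Cauchy–Schwarz and Parseval's identity, the expected absolute change is at most
$$\sum_{|S|>p}N^{-|S|}\sum_{u\in[N]^S}|\hat\phi(S,u)|\le\Big(\sum_{|S|>p}N^{-|S|}\Big)^{1/2}\le\Big(\frac{2K}N\Big)^{p/2}.$$
Since $2K/N\le\gamma^{2/3}$, Eq. (4) holds with
$$\rho=\gamma^{4a/3}+4e^{-T/64}+2^{K+1}N^{-K/8}\le\gamma^a/10 .$$
By Lemma 5, a procedure with fewer than $T$ rounds succeeds with probability at most $1/2+1/10$, on average over the keys. ■

By Theorem 2, the task in Theorem 9 can be solved with a fixed polynomial budget when enough rounds are allowed. Also, expected hinge loss at most $\gamma^2$ implies error at most $\gamma$. So the lower bound of Theorem 9 applies to minimizing the ordinary binary hinge loss $\ell_\gamma$ to accuracy $\gamma^2$.

## 9. Discussion

For very large blocks in high dimension, the simultaneous projection update with momentum finds a separator in the smallest possible number of rounds, up to a constant. Other weighting schemes, second-order statistics and exponentially many parallel averages cannot improve its order. The same construction settles the order of the number of rounds needed for locally private minimization of Lipschitz and smooth convex losses in high dimension.

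Three questions remain open.

1. The exponent in Theorem 9 decreases with the budget, and the theorem requires a small target error. We have not determined the exact trade-off when blocks are smaller than the budget.
2. Our $1/\gamma$ lower bound needs dimension about $\gamma^{-3}\ln B$. We have not determined the dependence on smaller dimensions.
3. Our hard examples are difficult because one weight vector must be consistent with all of them. A predictor of unrestricted form could infer their labels from their visible structure. Polynomial round lower bounds for such predictors, if they hold, need a different construction.

## Appendix A. Proof of Lemma 3

Here "polynomial" refers to the parameters listed in the lemma. The function $G$ is convex and $1$-Lipschitz. Its Hessian is $\sigma^{-1}\mathbb E[\nabla f(\omega+\sigma\xi)\,\xi^\top]$, which has operator norm at most $1/\sigma$. Since $0\le\ell_\gamma(u;X)\le1+\|u\|$, one query estimates $f(u)$ within $\tau(1+\|u\|)$. We may assume that $\zeta\le1$. Put
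$$\beta=\frac{\zeta\sigma}{8W^2},\qquad\kappa=\frac{\beta\zeta}{12}.$$

*First round.* Place polynomially many centers on the segment so that every $u\in U$ is within $2\sigma$ of some center $c$. With $e=(u-c)/\sigma$, a change of variables gives
$$G(u)+\frac\alpha4=\mathbb E\Big[f(c+\sigma\xi)\,\exp\big(\xi\cdot e-\|e\|^2/2\big)\Big].$$
The exponential factor has fourth moment at most $\exp(24)$. Its product with $1+\|c+\sigma\xi\|$ therefore has polynomially bounded second moment.

For each center, query $f$ at polynomially many independent points $c+\sigma\xi$, and form the corresponding weighted sample mean. Chebyshev's inequality bounds the sampling error. Markov's inequality bounds the largest possible effect of the tolerance. For a polynomial sample size and an inverse polynomial $\tau$, the resulting estimate of a fixed $G(u)$ is within $\kappa$ with probability at least $3/4$. The good event depends only on the sampled points, so it covers all admissible answers.

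The sampled points do not depend on $u$, and $U$ has a $\kappa$-net of size at most $(1+2W/\kappa)^n$. Repeat the estimate polynomially many times within the same round and take medians. By Hoeffding's inequality and a union bound, with probability at least $1-\delta/2$ all values on the net are accurate to $\kappa$. Let $\omega$ be the net point with the smallest estimate. Then $G(\omega)\le\min_UG+3\kappa$.

For $u\in U$, the point $\omega+\beta(u-\omega)$ lies in $U$. Smoothness now gives
$$\nabla G(\omega)\cdot(u-\omega)\ge-\frac{3\kappa}\beta-\frac{2\beta W^2}\sigma=-\frac\zeta2. \tag{12}$$

*Second round.* The vector $\nabla G(\omega)$ is the expectation, over $\xi$ and $X$, of a subgradient of $\ell_\gamma(\cdot\,;X)$ at $\omega+\sigma\xi$. This subgradient is minus the most violated instance when the loss is positive, and zero otherwise. Its norm is at most one.

Query these subgradients and the values of $f$ at polynomially many fresh points $\omega+\sigma\xi$. With probability at least $1-\delta/2$, the sample means determine the tangent plane of $G$ at $\omega$ to within $\zeta/4$ throughout the ball of radius $W$. Let $h$ be this estimate minus $\zeta/4$. By convexity, $h\le G$ on the ball. By Eq. (12), $h\ge G(\omega)-\zeta$ on $U$. ■
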